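\documentclass[aps,pre,amsmath,amsfonts,amssymb,nofootinbib]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{On the number of Hamiltonian circuits in expander graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Local statistical mechanics models count unions of vertex disjoint circuits rather than single circuits. We determine the relation between the two counts, for spanning configurations, on individual (non random) sparse graphs. The graphs are $c$-regular on $N$ vertices, with girth at least $\varepsilon\log_c N$ and non trivial eigenvalues at most $c^{1-\varepsilon}$ in modulus, where $c$ is fixed and large in terms of $\varepsilon$. We prove that the circuit lengths of a uniform 2-factor obey the Poisson--Dirichlet law of parameter $1/2$. We also prove that the fraction of 2-factors which are Hamiltonian circuits is asymptotic to $\sqrt{\pi\Delta/(4N)}$, where $\Delta$ is an explicitly normalized number of spanning trees, provided that $\Delta\ge N^{-\delta}$ for a small $\delta>0$. Otherwise this fraction is $o(N^{-1/2})$.
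\end{abstract}

\maketitle

\section{Introduction}

How many long circuits does a given graph contain? Marinari and Semerjian~\cite{MS} (see also~\cite{MMS}) approached this question through a model in which every vertex meets zero or two occupied edges. Such a model counts unions of disjoint circuits. They assumed that the difference is invisible at the exponential order, and expected it to matter in the corrections to the Bethe approximation, which they left open.

In the spanning case the problem is to compare the number ${\cal N}_N(G)$ of Hamiltonian circuits of a graph $G$ on $N$ vertices with the number ${\cal N}'_N(G)$ of its 2-factors, i.e.\ of its spanning unions of disjoint circuits. Counting 2-factors is a matching problem, whereas deciding if ${\cal N}_N(G)>0$ is NP-complete.

For random regular graphs both numbers are known with great precision~\cite{RW,Janson,Robalewska,FJMRW}, by moment computations which average over the graph. Much less is known for a prescribed graph. Dyer, Frieze and Jerrum~\cite{DFJ} bounded ${\cal N}'_N/{\cal N}_N$ by a polynomial when all degrees exceed $(1/2+\varepsilon)N$. Krivelevich~\cite{Kriv} determined ${\cal N}_N$ up to a factor $e^{o(N)}$ for pseudo-random graphs of growing degree. For strong expanders of bounded degree, the existence of a single Hamiltonian circuit is a recent theorem of Dragani\'c, Montgomery, Munh\'a Correia, Pokrovskiy and Sudakov~\cite{DMMPS}.

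A related question is what a typical 2-factor looks like. The macroscopic loops of many models on a fixed lattice are conjectured to have Poisson--Dirichlet lengths~\cite{GUW,NCSOS}. This is proved for interchange processes on the complete graph~\cite{Schramm,BKLM}. We know of no such result for the 2-factors of a prescribed graph of bounded degree.

We answer both questions for the following class. A $c$-regular graph on $N$ vertices is \emph{$\varepsilon$-good} if its girth is at least $\varepsilon\log_cN$ and all its adjacency eigenvalues but the largest have modulus at most $c^{1-\varepsilon}$. The non bipartite Ramanujan graphs of Lubotzky, Phillips and Sarnak~\cite{LPS} of large degree are $\frac13$-good. Recall that ${\rm PD}(1/2)$ is the law of the decreasing rearrangement of $B_1,(1-B_1)B_2,\dots$, where the $B_i$ are independent and $\PP(1-B_i\le u)=\sqrt u$.

\begin{theorem}\label{thPD}
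For every $\varepsilon>0$ there is $c_0$ with the following property. Fix $c\ge c_0$ and a sequence of $\varepsilon$-good $c$-regular graphs with $N\to\infty$. Then the circuit lengths of a uniform 2-factor, ranked and divided by $N$, converge in distribution to ${\rm PD}(1/2)$.
\end{theorem}

The second result involves the number $\tau(G)$ of spanning trees, normalized by its growth rate on locally tree-like graphs~\cite{McKay}:
\begin{equation}\label{Delta}
\Delta(G)=(c-2)\,N\,\tau(G)\left[\frac{(c(c-2))^{c/2-1}}{(c-1)^{c-1}}\right]^N .
\end{equation}

\begin{theorem}\label{thHam}
For every $\varepsilon>0$ there are $c_0$ and $\delta>0$ such that, for fixed $c\ge c_0$ and $N\to\infty$, every $\varepsilon$-good $c$-regular graph with $\Delta(G)\ge N^{-\delta}$ satisfies
\begin{equation}\label{main}
{\cal N}_N(G)=(1+o(1))\,\sqrt{\frac{\pi\,\Delta(G)}{4N}}\;{\cal N}'_N(G).
\end{equation}
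If instead $\Delta(G)<N^{-\delta}$, then ${\cal N}_N(G)/{\cal N}'_N(G)=O(N^{-(1+\delta)/2})$.
\end{theorem}

The condition on $\Delta$ says that $G$ has no large excess of circuits of logarithmic length. Graphs satisfying it are constructed in App.~\ref{appC}. For them the cost of the non local constraint is the square root of a Laplacian determinant. Together with the approximation scheme for perfect matchings announced in~\cite{OAI}, Eq.~(\ref{main}) gives ${\cal N}_N(G)$ within a factor $1+o(1)$ in randomized polynomial time.

The main difficulty is that a 2-factor of such a graph admits no local move. Any modification cuts it in at least of order $\ln N$ places, and the positions of these cuts along the circuits could be correlated in an arbitrary way. Our key step, Proposition~\ref{propcuts}, shows that for a typical 2-factor all these positions behave as if they were independent.

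Several ingredients are borrowed. Alternating walks were used to study matchings of expanders in~\cite{ENO,GJ}. Lemma~\ref{balance} is a form of Chatterjee's concentration inequality for exchangeable pairs~\cite{Chatterjee}. We also use P\'osa's rotations~\cite{Posa}, and an exploration similar to those used for random gluings of polygons~\cite{BCP}.

In Sec.~\ref{secworm} we define the moves, and in Sec.~\ref{seccuts} we study the positions of their cuts. Theorem~\ref{thPD} is proved in Sec.~\ref{secPD} and Theorem~\ref{thHam} in Sec.~\ref{secHam}. Open problems are discussed in Sec.~\ref{secconc}. The appendices contain two technical proofs and the examples.

\section{Alternating circuits}\label{secworm}

\subsection{Definitions}

We may assume $\varepsilon\le1/3$. Put
\[
n=\log_cN,\quad g=\lceil\varepsilon n\rceil,\quad T=\lceil20n/\varepsilon\rceil,\qquad
b=\frac{\varepsilon}{400},\quad\kappa=\frac b{20},\quad\alpha=\frac\kappa{20},\quad\beta=\delta=\frac{\alpha}{100}.
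\]
We take $c$ large in terms of $\varepsilon$. In particular $8^T\le N^\alpha$ for large $N$. Implicit constants may depend on $\varepsilon$ and $c$. The graph $G$ has a 2-factor, by Petersen's theorem and, for odd $c$, \cite[Theorem 4.3]{KS}. We write $F$ for a 2-factor, which is uniform unless otherwise stated.

A \emph{dart} is an oriented edge of $F$. Let $U$ be the permutation of the $2N$ darts which advances by one step along $F$. Put $A(a,a')=1/(2(c-2))$ if the head of $a$ is joined to the tail of $a'$ by an edge outside $F$, called a \emph{chord}, and $A(a,a')=0$ otherwise. This matrix is doubly stochastic. Its norm on functions of zero mean is at most $(c^{1-\varepsilon}+2)/(c-2)\le c^{-\varepsilon/2}\le1/2$. Hence a product of permutation matrices and of at least $T/3$ factors $A$ or $A^\top$ has all its entries equal to
\begin{equation}\label{mix}
(1+O(N^{-2}))/(2N).
\end{equation}

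A \emph{worm} is a cyclic sequence of darts $W=(a_t)_{t\in\mathbb Z/T\mathbb Z}$ with $A(a_t,a_{t+1})>0$ for all $t$. Its \emph{root} is $a_0$ and its weight is $\omega=(2(c-2))^{-T}$. By (\ref{mix}), up to factors $1+O(N^{-2})$ which we omit, the weights define a probability law under which each $a_t$ is uniform. This law is invariant under cyclic shifts and under reversal.

A worm is \emph{simple} if its $2T$ vertices are distinct. Exchanging its darts with its chords then gives a new 2-factor $F^W$. The same alternating circuit is a worm $W^*$ of $F^W$, whose dart $a_t^*$ goes from the tail of $a_{-t}$ to the head of $a_{-t-1}$. The map $(F,W)\mapsto(F^W,W^*)$ is a weight preserving involution.

Let $r\le g/10$. Call a vertex set \emph{$K$-sparse} if it has at most $K$ elements in each ball of radius $2r$, where $K\ge1$.

\begin{lemma}\label{hit}
Fix $F$ and the root of a random worm.

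(i) If $X$ is $K$-sparse and $t$ is at cyclic distance at least $r$ from $0$, then $a_t$ meets $X$ with probability $O(Kc^{-r})$.

(ii) Consider a symmetric relation in which each vertex is related to a $K$-sparse set. If $s,t$ are at cyclic distance at least $2r$, then $a_s$ and $a_t$ have related endpoints with probability $O(Kc^{-r})$.
\end{lemma}

\begin{proof}
The girth gives $A^r(a,a')\le c^{-r}$. So from any dart, $r$ or more steps of $A$ or of $A^\top$ end on a $K$-sparse set with probability $O(Kc^{-r})$. The times $0,s,t$ cut the cycle into at most three arcs. By (\ref{mix}) the longest arc can be dropped, which leaves a Markov chain along the others. This gives (i). In (ii) the remaining chain from $s$ to $t$ contains an arc of length at least $r$ which ends at $s$ or $t$ and can be sampled last.
\end{proof}

\subsection{The probability of an edge}

The next lemma says that the Bethe marginals remain accurate under a sparse conditioning.

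\begin{lemma}\label{flip}
Let $H$ be a set of edges and $e=uv\notin H$, with $u$ and $v$ each on at most one edge of $H$. Suppose that $V(H)$ is $K$-sparse, that $T^2Kc^{-r}=o(1)$, and that no path of length at most $2r+1$ leaving $u$ or $v$ by an edge outside $H\cup\{e\}$ reaches $V(H)$. Then, given $F\cap H$,
\begin{equation}\label{odds}
\frac{\PP(e\in F)}{\PP(e\notin F)}=\left(1+O(T^2Kc^{-r})\right)\frac{c-2}{2}\,\frac{f_uf_v}{k_uk_v}.
\end{equation}
Here $(f_u,k_u)$ is $(2,c-2)$ if $u$ is on no edge of $H$, it is $(1,c-2)$ if $u$ is on an edge of $H\cap F$, and it is $(2,c-3)$ otherwise.
\end{lemma}

\begin{proof}
If $e\in F$, consider the worms rooted at $u\to v$ whose chords at $u,v$ are not in $H$. Their total weight is $k_uk_v/(2N(c-2)^2)$. If $e\notin F$, consider the worms whose chord before the root is $v\to u$ and whose darts at $u,v$ are not in $H$. Their total weight is $f_uf_v/(4N(c-2))$.

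In both cases all but a fraction $O(T^2Kc^{-r})$ of these worms are simple and avoid $V(H)\setminus\{u,v\}$. This follows from the girth and the hypothesis for darts near each other or near the root, and from Lemma~\ref{hit} for the others. The involution exchanges the two remaining families and preserves $F\cap H$.
\end{proof}

\subsection{A separation property}

Fix $\zeta\in(0,\varepsilon/4]$. Two vertices are \emph{close} if they are joined by a path of $F$ with at most $N^{1-\zeta}$ edges, and \emph{far} otherwise. Two darts are far if all their endpoints are. A circuit is \emph{long} if its length exceeds $N^{1-\zeta}$.

\begin{proposition}\label{sep}
With probability $1-O(N^{-4})$ the 2-factor is \emph{$\zeta$-separated}, in the following sense.

(a) All but at most $N^{1-\zeta/100}$ vertices lie on long circuits.

(b) Let $P$ be any directed path of $F$ with at least $N^{\zeta/100}$ edges, and $z$ any vertex. Take a random worm rooted at a uniform dart of $P$. Except with probability $N^{-\zeta/100+o(1)}$, its darts are pairwise far, and those other than the root are far from $z$ and lie on long circuits.
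\end{proposition}

The proof follows the paths of $F$ with the help of Lemma~\ref{flip}, and is given in App.~\ref{appA}.

\section{The positions of the cuts}\label{seccuts}

\subsection{Statement}

The \emph{type} $x$ of $F$ is the list $x_1\ge x_2\ge\dots$ of its circuit lengths. For each type fix a model 2-regular graph. Divide each of its circuits into \emph{blocks} of $\lfloor N^{1-\kappa}\rfloor$ consecutive edges and a shorter remainder. Identify each $F$ with its model in some fixed way. The \emph{label} $\sigma(a)$ of a dart consists of its block and its direction, or is $*$ on the remainders. There are $O(N^\kappa)$ labels.

\begin{proposition}\label{propcuts}
For each type $x$ let $\Psi_x$ be a function of $T$ labels, with values in $[0,1]$. With probability $1-O(N^{-4})$ the 2-factor $F$, of type $x$, satisfies
\[
\left|\EE_W\Psi_x(\sigma(a_0),\dots,\sigma(a_{T-1}))-\EE\,\Psi_x(\sigma(z_0),\dots,\sigma(z_{T-1}))\right|\le N^{-\kappa},
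\]
where the $z_t$ are independent uniform darts.
\end{proposition}

The obstacle is that one switch can change most labels. We shall therefore freeze a random half of $F$, read labels only on this half, and switch only in the other. The frozen labels can be described briefly enough for a union bound. The price is a factor $8^T$, which is why $c$ has to be large.

\subsection{A concentration inequality}

\begin{lemma}\label{balance}
Let $w$ be a non negative matrix on a finite set, with row and column sums at most $C$. Put $f(F)=\sum_{F'}(w(F,F')-w(F',F))$. Suppose that $|f(F)-f(F')|\le\eta$ whenever $w(F,F')>0$. Then $|f|\ge u$ on a fraction at most $2e^{-u^2/(2C\eta)}$ of the set.
\end{lemma}

\begin{proof}
For $t>0$ and $F$ uniform,
\[
\EE fe^{tf}=\EE\sum_{F'}w(F,F')\left(e^{tf(F)}-e^{tf(F')}\right)\le tC\eta\,\EE e^{tf}.
\]
Hence $\EE e^{tf}\le e^{C\eta t^2/2}$. Transposing $w$ changes the sign of $f$.
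\end{proof}

\subsection{Proof of Proposition~\ref{propcuts}}

Let $L=\lceil N^{3b}\rceil$ and $N^b\le\ell\le N^{2b}$. For a function $\Phi$ on the darts of $F$ write
\[
\Phi^-(a)=\frac1\ell\sum_{i=1}^{\ell}\Phi(U^{-i}a),\qquad\Phi^+(a)=\frac1\ell\sum_{i=0}^{\ell-1}\Phi(U^ia).
\]

\emph{Step 1: frozen labels.} A \emph{sample} $\xi$ is a union $S$ of vertex disjoint paths of $G$ with $L$ edges each, together with a label for each direction of each path. An \emph{inner} dart of $S$ is an oriented edge of one of these paths which avoids its two ends. Fix $\xi$, $\ell$, a type $x$ and a label $s$. For any 2-factor $F\supset S$, of whatever type, and any dart $a$ of $F$, put
\[
\Phi_\xi(a)=2N\omega\sum\Psi_x(s,\xi(a_1),\dots,\xi(a_{T-1})).
\]
The sum is over the worms with root $a$ whose other darts are inner darts of $S$. An edge at an inner vertex of $S$ is a chord exactly when it is not in $S$. Therefore $\Phi_\xi(a)$ \emph{does not depend on $F$}. It lies in $[0,2]$.

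On the set of 2-factors containing $S$, let $w(F,F')$ be the sum of $\omega\,\Phi_\xi^-(a_0)\Phi_\xi^+(a_0)$ over the simple worms of $F$ with no dart in $S$ and with $F^W=F'$. By the involution the function $f$ of Lemma~\ref{balance} is
\begin{equation}\label{fdef}
f(F)=\sum_W\omega\left[\Phi^-_\xi(a_0)\Phi^+_\xi(a_0)\big|_F-\Phi^-_\xi(a^*_0)\Phi^+_\xi(a^*_0)\big|_{F^W}\right],
\end{equation}
summed over the simple worms with no dart in $S$.

The term of $W$ depends only on the part of $F$ within $\ell$ steps, along $F$, of the vertices of $W$. A switch alters $F$ at $2T$ vertices, so it affects terms of total weight $\eta=O(T^2\ell/N)$. Hence $|f|\le N^{-b/3}$, except for a fraction $\exp(-N^{1-8b/3-o(1)})$ of the 2-factors containing $S$.

A given $F$ is compatible with only $\exp(O(N\ln N/L))=\exp(N^{1-3b+o(1)})$ choices of $(\xi,\ell,x,s)$. Double counting shows that, with probability $1-O(N^{-4})$,
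\begin{equation}\label{allS}
|f(F)|\le N^{-b/3}\quad\text{for all }(\xi,\ell,x,s)\text{ with }S\subset F.
\end{equation}

\emph{Step 2: averaging over the sample.} Fix an $(\varepsilon/4)$-separated $F$ satisfying (\ref{allS}), and let $x$ be its type. Put
\[
\Phi_s(a)=\EE_W\left[\Psi_x(s,\sigma(a_1),\dots,\sigma(a_{T-1}))\mid a_0=a\right].
\]
Choose disjoint \emph{segments} of $F$, each with $L$ edges and with constant labels in each direction, whose inner darts make up a fraction $1-O(N^{-b})$ of all darts. Let $\xi$ contain each segment, with its true labels, independently with probability $1/2$.

Expanding (\ref{fdef}) produces three worms: $W$, and two others whose roots are uniform on paths with $\ell$ edges. Consider the darts of $W$ and the non root darts of the two others. By Proposition~\ref{sep}, except for a total weight $N^{-b+o(1)}$, these $3T-2$ darts are inner darts of distinct segments. The sample then omits the first $T$ of these segments and contains the others with probability exactly $2^{-(3T-2)}$.

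Suppose that the darts of $W$ are pairwise far and lie on long circuits. Then the $\ell$ darts before $a_0^*$ in $F^W$ are those before $a_0$ in $F$. The $\ell-1$ darts after $a_0^*$ are those after $a_{-1}$ in $F$. So averaging (\ref{allS}) over $\xi$ gives
\begin{equation}\label{decor}
\EE_W\,\Phi_s^-(a_0)\Phi_s^+(a_0)=\EE_W\,\Phi_s^-(a_0)\Phi_s^+(a_{-1})+O(8^TN^{-b/3}).
\end{equation}

\emph{Step 3: decay of the variance.} Let $V(\ell)$ be the variance of $\Phi_s^\pm$ at a uniform dart. The pair $(a_{-1},a_0)$ is one step of $A$, so the two factors on the right of (\ref{decor}) have covariance at most $V(\ell)/2$. Since $(\Phi_s^-+\Phi_s^+)/2$ is an average over $2\ell$ consecutive darts,
\[
V(2\ell)\le\tfrac34V(\ell)+O(N^{\alpha-b/3}).
\]
Doubling $\ell$ from $\lceil N^b\rceil$, we reach a scale $\ell\le N^{2b}$ at which $V(\ell)\le N^{-b/4}$ for every $s$.

The label changes only $O(N^\kappa)$ times along $F$. Hence $\EE\,\Phi_{\sigma(a)}(a)=\EE\,\Phi^+_{\sigma(a)}(a)+O(\ell N^{\kappa-1})$ for a uniform dart $a$. Let $\pi_s$ be the frequency of the label $s$. By Cauchy--Schwarz,
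\[
\Big|\EE\,\Phi^+_{\sigma(a)}(a)-\sum_s\pi_s\,\EE\,\Phi_s\Big|\le N^{-b/8}\sum_s\sqrt{\pi_s}=O(N^{-2\kappa}).
\]
Thus replacing $a_0$ by an independent uniform dart changes the mean of $\Psi_x$ by $O(N^{-2\kappa})$.

Now average $\Psi_x$ over its first argument with the law $\pi_s$, which depends only on $x$. Apply the same result to the next coordinate, using the cyclic symmetry of the worm. After $T$ such replacements the proposition follows. \qed

\section{The typical lengths of the circuits}\label{secPD}

From now on $M=N^{1-\alpha}$, and ``far'' and ``long'' refer to $\zeta=\alpha$. The following statement contains Theorem~\ref{thPD}.

\begin{proposition}\label{propPD}
Let the law of $F$ have a density with respect to the uniform law which is $O(N)$ and depends only on the circuits of length at most $M$. Then $(x_i/N)_{i\ge1}$ converges in distribution to ${\rm PD}(1/2)$.
\end{proposition}

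\subsection{Reduction to independent cuts}

The \emph{ideal switch} deletes $T$ independent uniform darts $z_t$, and joins the head of $z_t$ to the tail of $z_{t+1}$ by an edge which need not belong to $G$. We discard the event, of probability $O(T^2/N)$, that two of the darts share an edge.

If the $T$ darts lie in distinct blocks, their labels determine which circuits are cut and how the resulting arcs are joined. They also determine each new length up to $2TN^{1-\kappa}$. For an $\alpha$-separated $F$ the label $*$ has frequency at most $N^{-\beta}+N^{\alpha-\kappa}$. By Proposition~\ref{propcuts}, the darts then lie in distinct blocks for both the true and the ideal switch, except with probability $N^{-\beta+o(1)}$.

Call a worm \emph{spread} if it is simple and all arcs left by the deletion of its darts have at least $M$ edges. This property is invariant under the involution, and such a switch involves only long circuits. So switching spread worms is reversible for the law of $F$. By Proposition~\ref{sep} a worm is spread with probability $1-N^{-\beta+o(1)}$. Proposition~\ref{propcuts} now gives two facts about the ideal switch:
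\begin{itemize}
\item it changes the mean of any Lipschitz function of $(x_1/N,\dots,x_k/N)$ by $o(1)$;
\item the mean number of circuits which it cuts equals the mean number which it creates, up to $o(1)$.
\end{itemize}
It therefore suffices to show that the type after one ideal switch is asymptotically ${\rm PD}(1/2)$.

\subsection{The ideal switch}

Perform the switch sequentially. Delete $z_0$, which gives a path whose free end is the head of $z_0$. At step $t$ delete $z_t$, join the free end to its tail, and take its head as the new free end. At the end close the path. If $z_t$ lies on a circuit, this circuit is absorbed. If it lies on the path, one of its orientations gives a rotation and the other splits off a circuit.

A given step splits off a circuit of length at most $y$ with probability at most $y/(2N)$. The mean number of created circuits is thus at most $1+Ty/(2N)+N/y$. Taking $y=N/\sqrt T$, the mean number of cut circuits is $O(\sqrt T)$. The probability that $z_t$ falls on a circuit not yet cut decreases with $t$. Hence the uncut circuits have mean total length $O(N/\sqrt T)$. Also, with high probability each of the $T$ arcs has length at most $NT^{-2/3}$.

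Condition on the set of deleted edges. Their $2T$ ends carry three pairings: $\mathsf a$ by the arcs, $\mathsf b$ by the deleted edges, and $\mathsf g$ by the new edges. The pairing $\mathsf g$ is uniform among those for which $\mathsf b\cup\mathsf g$ is a single cycle. The new circuits are the cycles of $\mathsf a\cup\mathsf g$.

Reveal $\mathsf g$ by following these cycles, starting each from a uniform unvisited arc. Suppose that $m>2$ ends are unmatched. Let $\mathsf a'$ and $\mathsf b'$ pair the two extremities of each path formed by the revealed edges with $\mathsf a$ and with $\mathsf b$ respectively. The partner $v$ of the current end $u$ is uniform among the $m-2$ ends other than $u$ and $\mathsf b'u$. The current cycle closes if $v=\mathsf a'u$. This has probability $1/(m-2)$, unless $\mathsf a'u=\mathsf b'u$, in which case we call the step \emph{blocked}.

Let $D$ be the number of pairs common to $\mathsf a'$ and $\mathsf b'$. Initially it is the number of circuits cut exactly once. A step creates at most two new pairs, $\{\mathsf a'u,\mathsf a'v\}$ and $\{\mathsf b'u,\mathsf b'v\}$. Exclude the three values of $v$ for which $\mathsf a'v=\mathsf b'\mathsf a'u$, $\mathsf b'v=\mathsf a'\mathsf b'u$ or $\mathsf b'v=\mathsf a'u$. For all other values $D$ does not increase, and it decreases if the step is blocked. The mean number of blocked steps is therefore $O(\sqrt T+\ln T)$.

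Fix $\theta>0$ and consider the steps with $m\ge\theta T$. With high probability their closing indicators agree with independent Bernoulli variables of means $1/(m-2)$. Since $m$ decreases by two at each step, the ratio of two successive closing values of $m$ has limiting distribution function $\sqrt{\,\cdot\,}$. The numbers of arcs in the successive cycles thus follow the stick breaking construction of ${\rm PD}(1/2)$.

It remains to convert numbers of arcs into lengths. Each visited arc is uniform among the unvisited ones, up to $O(1/m)$ in total variation. So the mean length of the unvisited arcs changes at each step by $O(NT^{-5/3})$, with conditional expectation $O(NT^{-8/3})$. By the maximal inequality for martingales it remains $(1+o(1))N/T$ while $m\ge\theta T$, with high probability. Letting $\theta\to0$ proves Proposition~\ref{propPD}. \qed

\section{The number of Hamiltonian circuits}\label{secHam}

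Let $P_\ell$ be the probability that $F$ has no circuit shorter than $\ell$, so that $P_N={\cal N}_N/{\cal N}'_N$. Put $\ell_0=\lceil N^{2\beta}\rceil$ and $M_0=\lfloor M/5\rfloor$, and let $\gamma$ be Euler's constant. We eliminate the circuits in three ranges of length.

\subsection{Small circuits}

Give a circuit $C$ of $G$ the weight $w(C)=(c-1)^{-|C|}$, and list the circuits shorter than $\ell_0$ by increasing length. The next lemma is proved in App.~\ref{appB}.

\begin{lemma}\label{sieve}
If an initial segment of this list has total weight $\mu\le2\beta\ln N$, then $F$ contains none of its members with probability $(1+o(1))e^{-\mu}$.
\end{lemma}

Let $Q$ be the transition matrix of the non backtracking walk on the oriented edges of $G$, and let $\lambda_i$ be the adjacency eigenvalues. The Ihara--Bass formula~\cite{Bass} states that
\[
\det(1-zQ)=(1-u^2)^{N(c/2-1)}\prod_{i=1}^N\left(1-u\lambda_i+(c-1)u^2\right),\qquad u=\frac z{c-1}.
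\]
The eigenvalue $c$ contributes the factor $(1-z)(1-u)$. By the matrix-tree theorem, $\det(1-zQ)/(1-z)\to\Delta$ as $z\to1$. All eigenvalues of $Q$ but one have modulus at most $c^{-\varepsilon/2}$. Therefore
\begin{equation}\label{zeta}
\sum_{\ell<\ell_0}\frac{\tr Q^\ell}{2\ell}=\frac12(\ln\ell_0+\gamma-\ln\Delta)+o(1).
\end{equation}
The circuits contribute to the left side their total weight $\mu_0$. Any other closed walk counted there consists of a circuit followed by a closed non backtracking walk of length at least $g$. By (\ref{walks}) below, the left side is thus $\mu_0(1+O(N^{-\varepsilon/5}))$.

If $\Delta\ge N^{-\delta}$, apply Lemma~\ref{sieve} to the whole list. Otherwise apply it to an initial segment of weight $\frac12(\ln\ell_0+\delta\ln N)+O(1)$. This gives
\begin{equation}\label{micro}
\sqrt{\ell_0}\,P_{\ell_0}=\begin{cases}(1+o(1))\,e^{-\gamma/2}\sqrt\Delta&\text{if }\Delta\ge N^{-\delta},\\ O(N^{-\delta/2})&\text{otherwise.}\end{cases}
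\end{equation}

\subsection{Intermediate circuits}

\begin{lemma}\label{meso}
If $\ell_0\le\ell\le M/4$ and $P_\ell\ge1/N$, then $P_{\ell+1}/P_\ell=1-(1+O(N^{-\beta/2}))/(2\ell)$.
\end{lemma}

\begin{proof}
We destroy a circuit of length $\ell$ with $T$ worms at once, so that the reverse operations are counted by a trace to which (\ref{mix}) applies. Draw independent uniform integers $p_i\in[i\ell/T,(i+\frac12)\ell/T]$ for $0\le i<T$. Put $h_i=p_{i+1}-p_i$, with $p_T=p_0+\ell$. All counts are averaged over the $p_i$.

A \emph{move} consists of a 2-factor $F$, a dart $a$ on a circuit $C$ of length $\ell$, and worms $W_i$ rooted at $U^{p_i}a$. The worms must be simple and mutually disjoint, with no other dart on $C$. Apart from the $T$ pieces of $C$, all arcs left by the deletion of their darts must be longer than $M/2$. The move has weight $(2N\omega)^T$. Let $F'$ be the result of all the switches. Each piece of $C$ is attached in $F'$ to the other arcs. Hence the circuits of $F$ of length at most $M/2$ are those of $F'$, together with $C$.

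\emph{Counting from $F$.} The roots are independent, and each is uniform on a path with more than $N^\beta$ edges. Suppose that $F$ is $\alpha$-separated. Apply Proposition~\ref{sep}(b) to each worm, with $z$ running over the vertices of the other worms. The moves with given $F$ and $a$ have total weight $1+O(N^{-\beta/2})$. For any $F$ they have weight $O(1)$.

\emph{Counting from $F'$.} Let $e_i$ be the root of $W_i^*$, and $o_i$ the dart which precedes it in $W_i^*$. The $i$th piece of $C$ lies between $o_i$ and $e_{i+1}$, so that $e_{i+1}=U^{h_i}o_i$ in $F'$. By (\ref{mix}), the systems of $T$ worms of $F'$ satisfying these relations have total weight
\[
(1+O(TN^{-2}))\tr\prod_i(A^\top U^{h_i})=1+O(TN^{-2}).
\]
Suppose that $F'$ is $\alpha$-separated. We show that all but a fraction $O(N^{-\beta/2})$ of these systems come from moves.

Each of the worms is a random worm. So, apart from this fraction, its darts are pairwise far and lie on long circuits. Let the index $j$ come at most $T/2$ places after $i$ in the cyclic order. By (\ref{mix}) the worms from $i$ to $j$ can be sampled as an open Markov chain. Condition on the worms from $i$ to $j-1$ and on the $p_k$ with $k\ne j$. Then $e_j$ is uniform on a path with more than $N^\beta$ edges. By Proposition~\ref{sep}(b), the darts of $W_j^*$ other than $e_j$ are far from those of $W_i^*$.

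In the reverse direction, the darts of $W_i^*$ other than $o_i$ are far from those of $W_j^*$. If $j\ne i+1$, the darts $o_i$ and $e_j$ are more than $M/2$ apart along $F'$, because $e_j$ is within $\ell$ steps of $o_{j-1}$. So the only short arcs are the $T$ pieces. Switching closes them into a circuit of length $\ell$, as required.

\emph{Comparison.} Let $n_j$ be the probability that $F$ has no circuit shorter than $\ell$ and exactly $j$ of length $\ell$. The two counts give
\[
2\ell j\,n_j=(1+O(N^{-\beta/2}))\,n_{j-1}+\epsilon_j,\qquad\sum_{j\ge1}|\epsilon_j|=O(N^{-3}),
\]
where the $\epsilon_j$ come from the 2-factors which are not separated. We have $n_0=P_{\ell+1}$, $\sum_jn_j=P_\ell$, and $n_1\le P_\ell-P_{\ell+1}\le\sum_jjn_j$. The lemma follows.
\end{proof}

\subsection{The longest circuits}

\begin{lemma}\label{macro}
If $P_{\lfloor M/4\rfloor}\ge1/N$, then $P_N=(1+o(1))\,e^{\gamma/2}\sqrt{\pi M_0/(4N)}\;P_{M_0}$.
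\end{lemma}

\begin{proof}
Let $\chi(y)$ be $0$ for $y\le M_0$, $1$ for $y\ge M_0(1+N^{-\alpha})$, and linear in between. Put $\chi(F)=\prod_i\chi(x_i)$. By Lemma~\ref{meso}, $\EE\chi(F)\sim P_{M_0}$. Let $\varphi$ be a function on the integers $y\le N$ which vanishes for $y\le2N/3$. Write $\|\varphi\|$ for $\sup|\varphi|$ plus $N$ times its Lipschitz constant. Define
\[
I_k(\varphi)=\EE[\chi(F)\varphi(x_1);\ F\text{ has }k+1\text{ circuits}],\qquad
{\cal S}\varphi(y)=\sum_{1\le x<y}\frac{\chi(x)}{2x}\,\frac y{y-x}\,\varphi(y-x).
\]
We first show that, for $k\ge1$,
\begin{equation}\label{rec}
kI_k(\varphi)=I_{k-1}({\cal S}\varphi)+O(\|\varphi\|N^{-10\alpha}P_{M_0}).
\end{equation}

Let $R(y,x)$ be the probability that the ideal switch cuts exactly two given circuits, of lengths $y\ge2N/3$ and $x\ge M_0$, and fuses them into one. This happens if $z_0$ is on the smaller circuit, the other darts are on the larger one, and no step splits off a circuit. Hence $R\ge4^{-T}x/N\ge N^{-2\alpha}/6$. Changing a length by one changes $R$ by $O(T/N)$.

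The probability that the ideal switch cuts only a given circuit of length $y$, and splits it into two of lengths $x$ and $y-x\ge2N/3$, equals
\begin{equation}\label{split}
R(y-x,x)\,\frac y{2x(y-x)}.
\end{equation}
To see this, consider the pairings of the $2y$ half-edges of $y$ labelled vertices. On them the ideal switch is reversible for the uniform law. Of these pairings, $2^yy!/(2y)$ form one circuit, and $2^yy!/(4x(y-x))$ form two circuits of the given lengths.

Suppose that $F$ has $k+1$ circuits, and that $W$ is simple, cuts exactly the longest circuit and one other of length $x$, and fuses them. Then put $J(F,W)=\chi(F)\varphi(x_1)/R(x_1,x)$. Put $J=0$ in all other cases, and whenever the numerator vanishes. The involution gives $\EE J(F,W)=\EE J(F^W,W^*)$. With the ideal switch in place of $W$ the left side would be $kI_k(\varphi)$. By (\ref{split}) the right side would be $I_{k-1}({\cal S}\varphi)$.

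Both integrands vanish unless all circuits of $F$ have length at least $M_0$. In that case the label $*$ has frequency $O(N^{\alpha-\kappa})$. The integrands are $O(\|\varphi\|N^{2\alpha})$. When the darts lie in distinct blocks, the type and the labels determine them up to $O(\|\varphi\|T^2N^{4\alpha-\kappa})$. By Lemma~\ref{hit}, a worm fails to be simple with probability at most $N^{-\kappa}$. As $\kappa=20\alpha$, Proposition~\ref{propcuts} gives (\ref{rec}).

Take $\varphi(y)=\phi(y/N)$ with $\phi(u)=\max(3u-2,0)$. On $\varphi(y)/y$ the operator ${\cal S}$ acts as a convolution, of total mass
\[
m=\sum_{x\le N}\frac{\chi(x)}{2x}=\frac12\ln\frac N{M_0}+o(1).
\]
So $\|{\cal S}^j\varphi\|=O(m^j)$. Moreover $I_0(\varphi)=P_N\varphi(N)$. Iterating (\ref{rec}) gives
\[
I_k(\varphi)=P_N\,\frac{{\cal S}^k\varphi(N)}{k!}+O(e^mN^{-10\alpha}P_{M_0}).
\]
Only $O(N^\alpha)$ values of $k$ occur. Summing over them,
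\begin{equation}\label{sum}
\EE[\chi(F)\varphi(x_1)]=P_N\,e^m\,\EE\frac{\phi(1-Y)}{1-Y}+o(P_{M_0}).
\end{equation}
Here $NY$ is the sum of a Poisson process on $\{1,\dots,N\}$ of intensity $\chi(x)/(2x)$.

We use two standard densities~\cite{ABT}. The largest part of ${\rm PD}(1/2)$ has density $1/(2u\sqrt{1-u})$ on $(1/2,1)$. The sum of a Poisson process of intensity $du/(2u)$ on $(0,1)$, which is the limit of $Y$, has density $e^{-\gamma/2}/\sqrt{\pi u}$ on $(0,1)$. Put $I=\int_0^1\phi(u)\,du/(u\sqrt{1-u})$. By Proposition~\ref{propPD} the left side of (\ref{sum}) is asymptotic to $P_{M_0}I/2$. The coefficient of $P_N$ is asymptotic to $e^{-\gamma/2}I\sqrt{N/(\pi M_0)}$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thHam}]
By Lemma~\ref{meso}, $\sqrt\ell\,P_\ell\sim\sqrt{\ell_0}\,P_{\ell_0}$ for $\ell\le M/4$, as long as $P_{\ell-1}\ge1/N$. If $\Delta\ge N^{-\delta}$, this condition holds throughout by (\ref{micro}) and induction. Lemma~\ref{macro} then gives (\ref{main}). If $\Delta<N^{-\delta}$, either $P_N<1/N$, or both lemmas apply and give $P_N=O(N^{-(1+\delta)/2})$.
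\end{proof}

\section{Conclusions and perspectives}\label{secconc}

On $\varepsilon$-good graphs of large fixed degree, the long circuits of a 2-factor have a universal law. Under the condition on $\Delta$, the chance that there is only one circuit depends on the graph through its number of spanning trees alone. For these graphs and for spanning circuits, this proves the hypothesis of~\cite{MS} and gives the correction to it.

Three questions remain open. We expect both theorems to hold for expanders of logarithmic girth and any degree $c\ge3$, but the factor $8^T$ in (\ref{decor}) prevents our proof from reaching small degrees. It would also be natural to treat circuits visiting a fixed fraction of the vertices, and irregular graphs. Finally, an expression of ${\cal N}'_N$ as its Bethe value times a determinant would turn (\ref{main}) into a purely spectral formula.

\appendix

\section{Proof of the separation property}\label{appA}

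\subsection{Following a path of the 2-factor}

Put $q_t=N^{-\varepsilon/4}$ for $g/3\le t<T$, and $q_t=1/N$ for $t\ge T$. The number of non backtracking walks of length $t\ge g/3$ between two given vertices is
\begin{equation}\label{walks}
O(q_t(c-1)^t).
\end{equation}
Indeed, by the girth the last $\lceil g/3\rceil$ steps are determined by their endpoints. For $t\ge T$, use the generating function $(1-z^2)/(1-z\lambda+(c-1)z^2)$ of these walks on the eigenspace of $\lambda$. Its coefficients are $O(tc^{(1-\varepsilon)t})$ for $\lambda\neq c$.

Call a set $H$ of edges \emph{thin} if $V(H)$ meets every ball of radius $R$ in a union of at most $j$ paths. Here $j$ is bounded, and $R\le g/4$ is at least a positive constant times $\ln N$. A union of boundedly many thin sets is thin. By the girth, so is any path of length $O(T)$.

\begin{lemma}\label{follow}
Let $H$ be thin, and let $P$ be a path of length $t=O(T)$ whose interior avoids $V(H)$. Then $\PP(P\subset F\mid H\subset F)\le N^{o(1)}(c-1)^{-t}$.
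\end{lemma}

\begin{proof}
Reveal the edges of $P$ in order, and put $r=\lceil\sqrt{\ln N}\rceil$. Call an edge unsafe if it is the first one, or if it is within distance $2r+1$ of $V(H)$ or of a vertex of $P$ at least $g/2$ steps earlier.

Cut $P$ into $O(1)$ windows of length at most $R/2$. The ball of radius $R$ around the start of a window is a tree. In it the obstacles lie on $O(1)$ paths avoiding the interior of the window, and each such path makes $O(r)$ edges unsafe. So there are $O(r)=o(\ln N)$ unsafe edges in all. By Lemma~\ref{flip}, with $K=O(\ln N)$, every other edge has conditional probability $(1+o(1/T))/(c-1)$.
\end{proof}

Given $H\subset F$, follow $F$ from some vertex, as long as the path remains thin and avoids $V(H)$. Apply Lemma~\ref{follow} to the last $\min(t,T)$ steps, and use (\ref{walks}). For $t\ge g/3$ this gives
\begin{equation}\label{return}
\PP(\text{the path is at a given vertex after }t\text{ steps})\le N^{o(1)}q_t.
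\end{equation}
Write $M_\zeta=N^{1-\zeta}$, and note that $\sum_{t\le M_\zeta}q_t\le N^{-\zeta+o(1)}$.

\begin{lemma}\label{thin}
Let $H$ be thin, possibly empty. Given $H\subset F$, with probability $1-O(N^{-4})$ all paths of $F$ with at most $M_\zeta$ edges which avoid $V(H)$ are thin, with $R=\lfloor\zeta n/4\rfloor$ and $j=\lceil14/\zeta\rceil$.
\end{lemma}

\begin{proof}
Fix a first oriented edge. Follow the path until some ball of radius $R$ is entered for the $(j+1)$th time. After leaving a given ball the path needs at least $g/3$ steps to come back. By (\ref{return}) it does so with conditional probability at most $N^{\zeta/4-\zeta+o(1)}\le N^{-\zeta/2}$. Summing over first edges and balls gives $O(N^{2-j\zeta/2})$.
\end{proof}

\subsection{Returns to the neighbourhood of a path}

Put $\nu=\zeta/100$, $\Lambda=\lceil N^\nu\rceil$, $r=\lfloor\nu n\rfloor$ and $\rho=4r$. We say \emph{few} for at most $(\ln N)^{O(1)}$. Assume the conclusion of Lemma~\ref{thin} with $H$ empty. Then a path of $F$ with $O(M_\zeta)$ edges has few vertices in each ball of radius $\rho$.

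Let $P$ be a path of $F$ with at most $\Lambda$ edges, and let $B$ be its neighbourhood of radius $2\rho$. Then $|B|=O(N^{9\nu})$. A \emph{return} is a path of $F$ which avoids $P$, has between $g/3$ and $M_\zeta$ edges, and has both ends in $B$. A \emph{self-return} is a subpath of $P$ with $\lceil g/3\rceil$ edges, whose end is within distance $\rho$ of a vertex of $P$ not later than its start.

Let $k$ be a large constant. With probability $1-O(N^{-4})$, no $P$ has $k$ disjoint returns or $k$ edge disjoint self-returns. For the returns, reveal $P$, choose the first edges of the $k$ paths, and follow them in turn. By (\ref{return}) the total probability is at most $cN(\Lambda+1)(|B|^2N^{-\zeta+o(1)})^k$. For the self-returns, choose their positions along $P$. This gives at most $cN(\Lambda^2c^\rho N^{-\varepsilon/4+o(1)})^k$.

Assume this event as well. It has three consequences.
\begin{enumerate}
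\item Few vertices of $B$ are ends of returns. Indeed, a shortest return from a given end has $O(g)$ vertices in $B$. So it meets the shortest returns from $O(g)$ other ends, and a greedy choice applies.
\item A path of $F$ with at most $M_\zeta$ edges which avoids $P$ has few vertices in $B$. If it has more than $g$, they are all ends of returns.
\item Few vertices of $P$ are within distance $\rho$ of a vertex at least $g/3$ steps away along $P$. There are $O(g)$ choices for the later vertex of such a pair, and each has few partners.
\end{enumerate}

Two vertices are in \emph{contact} if their distance is at most $\rho$ and the shortest path between them is not contained in $F$. A \emph{trap} is a vertex in contact with a vertex close to it. We need three further facts.
\begin{enumerate}
\setcounter{enumi}{3}
\item There are few traps within distance $\rho$ of $P$. Let $u$ be one, with partner $u'\in B$. If the path of $F$ between them avoids $P$, use 1. Otherwise both lie within $M_\zeta$ steps of $P$ along $F$. By 2, few vertices of $B\setminus P$ are in this position, and each has few partners there. If $u$ and $u'$ both lie on $P$, use 3.
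\item Few vertices within distance $\rho$ of $P$ lie on circuits which are not long and do not contain $P$. Going round such a circuit gives a return.
\item For any $z$, few vertices of $P$ are in contact with a vertex close to $z$. The vertices close to $z$ and outside $P$ form $O(1)$ paths to which 2 applies. For those on $P$ use 3.
\end{enumerate}

\subsection{End of the proof of Proposition~\ref{sep}}

Let $X$ consist of the traps and of the vertices which are not on long circuits. Taking for $P$ a single vertex shows that every ball of radius $\rho$ contains few vertices of $X$. These balls all have the same size, which exceeds $N^{3\nu}$. Double counting gives (a).

For (b) we may assume that $P$ has exactly $\Lambda$ edges, by covering a longer path. By 4, 5 and 6, all but few choices of the root have the following properties. No trap lies within distance $\rho$ of its tail. No other circuit which is not long comes within this distance. Its tail is in contact with no vertex close to $z$. For such a root, the darts $a_t$ with $|t|<r$ avoid the traps, and those with $t\ne0$ are far from $z$.

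By Lemma~\ref{hit}, except with probability $N^{-\nu+o(1)}$, the other darts avoid $X$ and are far from $z$, and darts at cyclic distance at least $2r$ are far from each other. Darts at a smaller cyclic distance have their endpoints in contact. Since they avoid the traps, they are far as well. Finally, if the circuit containing $P$ is not long, then no other dart lies on it, because all are far from the root. \qed

\section{The sieve for small circuits}\label{appB}

We prove Lemma~\ref{sieve}. Call the members of the initial segment \emph{small}. Put $r=\lfloor\varepsilon n/100\rfloor$, $\rho=2r+1$ and $k_0=\lfloor\ln N\rfloor$. A family ${\cal C}$ of disjoint small circuits is \emph{isolated} if every path of length at most $\rho$ between two of its vertices lies in its union. Such a union is thin. Below, bounded powers of $\ell_0$ and $e^\mu$ are absorbed in the errors, since $\beta<10^{-7}\varepsilon$.

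\emph{Isolated families.} Let ${\cal C}$ be isolated, with at most $k_0$ members. Lemma~\ref{flip} applies to each of its edges, given the states of all the others, with $K=k_0\ell_0$. Consider the Markov kernel on $\{0,1\}$ with $p(1,1)=1/(c-1)$ and $p(0,1)=2/(c-1)$. The main term of (\ref{odds}) is $p(s,1)p(1,s')/(p(s,0)p(0,s'))$, where $s,s'$ are the states of the two adjacent edges of the circuit.

Change one edge at a time. The probability of a configuration is then proportional to the product of $p$ around the circuits, up to a factor $1+O(N^{-\varepsilon/200})$. The normalization of a circuit $C$ is $\tr p^{|C|}=1+(-1)^{|C|}w(C)$. Therefore
\begin{equation}\label{iso}
\PP({\cal C}\subset F)=(1+O(N^{-\varepsilon/200}))\prod_{C\in{\cal C}}w(C).
\end{equation}

\emph{The weight of the other families.} By (\ref{walks}), the small circuits passing within distance $\rho$ of a given one have total weight $O(N^{-\varepsilon/5})$.

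Suppose that a small circuit $C$ is not isolated. Then it has a shortcut of length at most $\rho$, which divides it into two arcs of length at least $g-\rho$. One arc and the shortcut form a shorter circuit $C'$, which is therefore small. Sum over $C'$, and use (\ref{walks}) for the other arc. These circuits $C$ have total weight $O(\mu\ell_0^3c^\rho N^{-\varepsilon/4})=O(N^{-\varepsilon/5})$.

Let $Y_k$ be the number of isolated families of $k$ circuits contained in $F$. We obtain
\[
\sum_{k\le k_0}\left|\EE Y_k-\frac{\mu^k}{k!}\right|=O(e^\mu N^{-\varepsilon/200}).
\]

\emph{The probability of the other families.} Let ${\cal B}$ be the event that the small circuits of $F$ do not form an isolated family. We claim that $\PP({\cal B}\mid{\cal C}\subset F)\le N^{-\varepsilon/6}$ for every ${\cal C}$ as above. By Lemma~\ref{thin} we need only consider thin circuits.

By (\ref{return}), a given vertex lies on a new small circuit with probability at most $\ell_0N^{-\varepsilon/4+o(1)}$. This remains true when one more thin circuit is given. The mean number of new small circuits is at most $\ell_0N^{o(1)}$, by Lemma~\ref{follow} for lengths up to $T$ and by (\ref{return}) for the others. So two small circuits lie within distance $\rho$ of each other with probability at most $\ell_0^3c^\rho N^{-\varepsilon/4+o(1)}$.

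It remains to treat circuits with a shortcut. For lengths up to $3T$, use Lemma~\ref{follow} and the bound on their weight. For greater lengths, start at one end of the shortcut and follow the shorter arc first. It returns within distance $\rho$ of the start with probability at most $\ell_0c^\rho N^{-\varepsilon/4+o(1)}$. The longer arc then closes the circuit with probability at most $\ell_0N^{-1+o(1)}$. Summing over the start proves the claim.

\emph{Inclusion-exclusion.} Outside ${\cal B}$, the sum $\sum_{k<k_0}(-1)^kY_k$ differs by at most $Y_{k_0}$ from the indicator that $F$ has no small circuit. On ${\cal B}$ it differs by at most $\sum_{k<k_0}Y_k$. By (\ref{iso}) and the claim, the required probability is
\[
e^{-\mu}+O\left(\frac{\mu^{k_0}}{k_0!}+e^\mu N^{-\varepsilon/200}\right)=(1+o(1))e^{-\mu}.
\]
This proves the lemma. \qed

\section{Graphs with many spanning trees}\label{appC}

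We show that for $\varepsilon\le1/20$ and large fixed $c$ there are arbitrarily large $\varepsilon$-good graphs with $\Delta\ge N^{-o(1)}$. By the argument following (\ref{zeta}), with $T$ in place of $\ell_0$, it is enough that the circuits of length at most $T$ have total weight $o(\ln N)$.

With high probability the non trivial eigenvalues of a random $c$-regular graph are at most $3\sqrt c$ in modulus~\cite{Friedman}. First moment bounds show that, with high probability, the above weight is at most $(\ln\ln N)^2$, and the circuits shorter than $g$ are disjoint and at most $N^{2\varepsilon}$ in number. Fix such a graph. Choose an edge $s_it_i$ on each of these circuits, and independent uniform oriented edges $u_iv_i$. With high probability all these edges are disjoint. Replace them by $s_iu_i$ and $t_iv_i$. The eigenvalues move by at most 2.

Consider a new circuit of length at most $T$ which uses new edges of $j$ different indices. The old paths between them must join prescribed vertices. Paths ending at a uniform vertex have mean total weight at most $(\ln N)^{O(1)}/N$, and so do paths joining the two ends of a uniform edge without using it. Each path involves at most two indices, so at least $j/2$ such factors arise. The new circuits thus have mean total weight at most
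\[
\sum_{j\ge1}\left((\ln N)^{O(1)}N^{2\varepsilon-1/2}\right)^j=o(N^{-\varepsilon}).
\]
A circuit shorter than $g$ has weight at least $N^{-\varepsilon}$. So with high probability none is created, and the new graph has all the required properties.

\end{document}
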